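# BEST RATES FOR CROSS-VALIDATION WITH SYMMETRIC TRAINING SETS AND DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

In kernel regression on an equally spaced design, modified and partitioned cross-validation both predict each response from the responses at a symmetric set of lags, here called a pattern. We study how accurately the optimal bandwidth can be selected when the patterns are arbitrary but do not depend on the data. Suppose that the errors are ARMA, the regression function has four continuous derivatives, and the kernel and weight function are smooth. Then one suitable pattern gives relative error $O_P(n^{-1/4})$, and a weighted sum of the scores of two patterns gives an asymptotically normal relative error of order $n^{-4/13}$. For a class of kernels containing the triweight, both exponents are best possible. No rescaled one-pattern bandwidth improves on the exponent $1/4$, even for independent normal errors. No positive combination of any number of patterns improves on $n^{-4/13}$, even for a known normal error process and a small parametric family of analytic regression functions.

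*Key words and phrases.* Bandwidth selection, dependent errors, lower bound, modified cross-validation, partitioned cross-validation, rate of convergence.

## 1. Introduction

Serial correlation misleads ordinary cross-validation, and the usual response is to change the training set. Chu and Marron (1991) compared two ways of doing so. Modified cross-validation (MCV) discards the $l$ nearest observations on each side of the one being predicted. Partitioned cross-validation (PCV) retains every $g$th observation and rescales the resulting bandwidth. For fixed $l$ and $g$, both have relative fluctuations of order $n^{-1/10}$. MCV is nearly centered at the optimal bandwidth when $l$ is large. PCV is less variable, but is in general centered at the wrong value. In their Remark 3.3, Chu and Marron suggested retaining clusters of observations instead of single ones.

Hall, Lahiri and Polzehl (1995) later proved first-order optimality of leave-out cross-validation under both short- and long-range dependence. Other approaches to correlated errors include plug-in rules [Herrmann, Gasser and Kneip (1992)] and bimodal kernels [De Brabanter, De Brabanter, Suykens and De Moor (2011)].

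More is known about rates for independent data. Thinning and rescaling go back to Marron (1987), whose bias and variance terms for density estimation balance at $n^{-1/4}$. Hall and Robinson (2009) and Bhattacharya and Hart (2016) considered averaging over many subsamples. For regression with a random design, the expansions of Barreiro-Ures, Cao and Francisco-Fernández (2021) balance at $n^{-4/13}$ when the number of subsamples is unlimited. That is also the rate of the plug-in rule of Park and Marron (1990). These calculations concern particular methods. The lower bounds of Hall and Marron (1991) concern all selectors, but for smooth curves they give only $n^{-1/2}$. They therefore leave open whether a better choice of training sets would make cross-validation much faster.

We answer this question for training sets which, like those of MCV and PCV, are symmetric about the predicted point, move with it and are chosen without looking at the responses. Theorem 1 treats ARMA errors and regression functions with four continuous derivatives. One pattern of graded clusters attains $n^{-1/4}$. Adding a small multiple of such a score to the MCV score attains $n^{-4/13}$. Neither selector estimates an autocovariance or uses a pilot fit.

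Theorems 2 and 3 are the converses, for normal errors and under a shape condition on the kernel. The exponent $1/4$ cannot be improved with one pattern, and the rate $n^{-4/13}$ cannot be improved with any number of patterns. Thus a second pattern improves the rate and further patterns do not. We know of no earlier bounds of this kind, even for independent errors.

Section 2 defines the selectors, Section 3 states the results and Section 4 contains the proofs.

## 2. Regression model and bandwidth selectors

Write $x_j=j/n$ for every integer $j$. The data are
$$Y_j=m(x_j)+\varepsilon_j,\qquad j=1,\dots,n.$$
Let $\hat m$ be the Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$. Let $W$ be a weight function with support in $(d,1-d)$, where $0<d<1/2$. The target $h_M$ is a minimizer of the mean average square error
$$d_M(h)=E\Big[n^{-1}\sum_j\{\hat m(x_j)-m(x_j)\}^2W(x_j)\Big]$$
over $[\alpha n^{-1/5},\beta n^{-1/5}]$, where $\alpha$ is small and $\beta$ is large.

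A *pattern* is a nonempty set of integers $S=-S$ contained in $\{i:0<|i|\le nd\}$. Its weights and its score are
$$w_i(h)=\frac{K(x_i/h)1_S(i)}{Z(h)},\qquad Z(h)=\sum_{i\in S}K(x_i/h),$$
$$\mathrm{CV}_S(h)=n^{-1}\sum_j\Big(Y_j-\sum_iw_i(h)Y_{j+i}\Big)^2W(x_j).$$
All sets of lags below are understood to be truncated to $|i|\le nd$, which has no effect when $h\le d$. MCV has the pattern $S_l=\{i:|i|>l\}$. The pattern of PCV consists of the nonzero multiples of $g$.

A *scheme* consists of finitely many patterns, positive coefficients $\pi_S$, and a compact interval $H\subset(0,\infty)$ on which every $Z$ is positive. Its *minimizer* $\tilde h$ is the smallest point of $H$ that minimizes
$$F(h)=\sum_S\pi_S\mathrm{CV}_S(h).$$
A *one-pattern selector* is $c_n\tilde h$, where the scheme has one pattern and $c_n>0$. All these ingredients may depend on $n$, but not on the responses.

We now give the two selectors. For an integer $g\ge2$ and $\zeta\ge 1$, put
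$$r_k=\lfloor\zeta\sqrt k\rfloor,\qquad \ell_k=r_k-r_{k-1}.$$
Let $I_k$ consist of the last $\ell_k$ integers in the cell $(gr_{k-1},gr_k]$. The *graded pattern* is
$$S(g,\zeta)=\bigcup_{k\ge1}(I_k\cup -I_k).$$
Like PCV, it retains a fraction $1/g$ of the lags. It does so in clusters whose lengths are roughly inversely proportional to their distance from the origin.

Take $l=\lceil\log^2n\rceil$ and
$$F=(1-\lambda)\mathrm{CV}_{S_l}+\lambda\,\mathrm{CV}_{S(g,\zeta)},\qquad \bar g=1-\lambda+\lambda g,\qquad b=(\bar g/n)^{1/5}.$$
Minimize over $H=[\alpha b,\beta b]$ and select $\bar g^{-1/5}\tilde h$. The selectors $\hat h_1$ and $\hat h_2$ correspond to the following choices.

| Selector | $\lambda$ | $g$ | $\zeta$ | $b\sim$ |
|---|---|---|---|---|
| $\hat h_1$ (one pattern) | $1$ | $\lceil n^{3/8}\rceil$ | $n^{1/3}$ | $n^{-1/8}$ |
| $\hat h_2$ (two patterns) | $n^{-7/26}$ | $\lceil n^{1/2}\rceil$ | $n^{7/39}$ | $n^{-2/13}$ |

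## 3. Results

We use the following assumptions.

(A.1) The function $m$ has four continuous derivatives on $[0,1]$, and $\int(m'')^2W>0$.

(A.2) The kernel $K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz second derivative on the real line.

(A.3) The function $W$ is nonnegative, has two continuous derivatives and support in $(d,1-d)$, and satisfies $\int W=1$.

(A.4) The errors form a causal ARMA process. Its innovations are independent and identically distributed with mean zero and finite fourth moment. Its autocovariances satisfy $\tau^2=\sum_k\gamma(k)>0$.

Put $\kappa_r=\int u^rK$ and $L(u)=-uK'(u)$, and define
$$V=\tau^2\int K^2,\qquad B=\kappa_2^2\int(m'')^2W,\qquad B_*=\tfrac14\kappa_2\kappa_4\int m''m^{(4)}W,$$
$$C_0=(V/B)^{1/5},\qquad \Theta=K*(L-K)-(L-K).$$
We take $\alpha<C_0<\beta$ for all regression functions considered. With $\rho=n^{-1/3}\log n$, Section 4 gives
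$$h_M=C_0n^{-1/5}\{1+O(\rho)\},\tag{3.1}$$
which is accurate enough for our purposes.

**THEOREM 1.** *Under* (A.1)–(A.4), $\hat h_1/h_M-1=O_P(n^{-1/4})$, *and*
$$n^{4/13}\Big(\frac{\hat h_2}{h_M}-1\Big)\Rightarrow N\Big(-\frac{B_*C_0^2}{5B},\ \frac{8\tau^4\int W^2\int\Theta^2}{25B^2C_0^9}\Big).$$

The lower bounds need one more assumption.

(A.5) The function $\psi=L/K$ satisfies $\psi'(u)\ge c_Ku$ on $[0,1)$, for some $c_K>0$.

Both (A.2) and (A.5) hold for kernels proportional to $(1-u^2)_+^k$ with $k\ge3$. The bounds involve only the regression functions in
$$\mathcal M=\{\theta m_0,\ \theta m_1:1\le\theta\le2\},\qquad m_0(x)=\frac{x^2}2,\qquad m_1(x)=\frac{\cos x}{(\int W\cos^2)^{1/2}}.$$

**THEOREM 2.** *Assume* (A.2), (A.3) *and* (A.5), *and let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$. For every sequence of one-pattern selectors $\hat h$ and every $r>1/4$,*
$$\sup_{m\in\mathcal M}P_m\big(|\hat h/h_M-1|>n^{-r}\big)\to1.$$

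**THEOREM 3.** *Assume* (A.2)–(A.5), *with normal errors whose spectral density is positive everywhere. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\hat h$ be any measurable, coordinatewise nondecreasing function of the minimizers of finitely many schemes. Then*
$$\sup_{m\in\mathcal M}P_m\big(|\hat h/h_M-1|>cn^{-4/13}\big)\ge\tfrac13.$$

REMARK 3.1. The variance in Theorem 1 equals the limit, as $l\to\infty$, of the variance constant that Chu and Marron (1991) give for MCV. The normalization has changed from $n^{1/10}$ to $n^{4/13}$, at the price of more smoothness of $m$ and $W$.

REMARK 3.2. The two patterns of $\hat h_2$ do different work. The MCV pattern supplies almost all of the squared bias term $Bh^4/4$, and it does so with little noise because it is dense. The graded pattern supplies almost all of the variance term $\bar gV/(nh)$. It is so sparse that a small coefficient suffices, and that coefficient also suppresses its noise.

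REMARK 3.3. Each cluster loses the covariances that cross its ends. This is the familiar bias of block estimates of variance [Carlstein (1986)]. In the graded pattern, the number of clusters within distance $h$ grows like $h^2$, and so does $Z(h)^2$. The loss therefore adds a constant to the score, to the accuracy needed, and does not move the minimizer. See (4.5).

REMARK 3.4. The selectors in Theorems 2 and 3 may be designed with knowledge of $\mathcal M$ and of the error law. Least squares estimates $\theta$ with error $O_P(n^{-1/2})$, so substitution in (3.1) beats both bounds. The obstruction is thus specific to cross-validation. Theorem 3 covers averages and medians of rescaled bandwidths, as well as nonlinear increasing rescalings. Its proof also covers schemes drawn at random, independently of the data.

REMARK 3.5. On a symmetric pattern, local linear and Nadaraya–Watson predictions agree, so the results apply to both. The lower bounds do not cover asymmetric training sets, patterns that vary with $j$ or with the responses, signed kernels or negative coefficients $\pi_S$. Theorem 2 determines the exponent but does not exclude, for example, a logarithmic gain. The clusters used by $\hat h_2$ grow very slowly with $n$, and no claim is made for moderate samples.

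## 4. Proofs

A dot denotes $h\,\partial/\partial h$, that is, differentiation with respect to $\log h$. The letters $c$ and $C$ denote positive constants. Put
$$\langle y,z\rangle=n^{-1}\sum_jW(x_j)y_jz_j,\qquad \bar W=\langle1,1\rangle=1+O(n^{-1}).$$
Functions are identified with their values on the grid. For an even sequence $f$, write $(f*y)_j=\sum_if_iy_{j+i}$ and $(f*q)(x)=\sum_if_iq(x+x_i)$. The Frobenius norm of a matrix is $\|\cdot\|_F$.

With $a=1_{\{0\}}-w$, we have $\mathrm{CV}_S=\langle a*Y,a*Y\rangle$ and
$$\dot{\mathrm{CV}}_S=-2\langle a*Y,\dot w*Y\rangle,\qquad \ddot{\mathrm{CV}}_S=2\langle\dot w*Y,\dot w*Y\rangle-2\langle a*Y,\ddot w*Y\rangle.\tag{4.1}$$
The sequences $a$, $\dot w$ and $\ddot w$ are even, sum to zero and vanish for $|i|>nd$. For any sequence $f$ with these properties, set
$$\nu(f)=\min_{0\le z\le d^2}\sum_i|f_i|\,|x_i^2-z|.$$

**LEMMA 1.** *For two such sequences $f$ and $f'$,*
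$$|\langle f*m,f'*m\rangle|\le C\nu(f)\nu(f'),$$
$$\operatorname{sd}\langle f*Y,f'*Y\rangle\le Cn^{-1/2}\{\nu(f)\nu(f')+\|f\|_1\|f'\|_2\}.$$

PROOF. The map $z\mapsto\{q(x+\sqrt z)+q(x-\sqrt z)\}/2$ has Lipschitz constant at most $\|q''\|_\infty/2$. Hence $|f*q|\le\nu(f)\|q''\|_\infty/2$, which gives the first assertion.

Applying this bound to $m$, $m'$ and $m''$ shows that $W\cdot(f*m)$ has second derivative $O(\nu(f))$. Therefore
$$\langle f*m,f'*\varepsilon\rangle=n^{-1}\sum_j[f'*\{W\cdot(f*m)\}](x_j)\,\varepsilon_j$$
has standard deviation $O(n^{-1/2}\nu(f)\nu(f'))$. The other linear term is bounded in the same way.

The quadratic term is $\varepsilon^TQ\varepsilon$, where $Q_{jk}=n^{-1}\sum_iW(x_i)f_{j-i}f'_{k-i}$. Convolution by $f$ has operator norm at most $\|f\|_1$, so
$$\|Q\|_F\le Cn^{-1/2}\|f\|_1\|f'\|_2.\tag{4.2}$$
Finally, $\varepsilon_j=\sum_{i\ge0}\phi_ie_{j-i}$, where $\sum|\phi_i|<\infty$ and the innovations $e_j$ have finite fourth moment. This gives $\operatorname{sd}(\varepsilon^TQ\varepsilon)\le C\|Q\|_F$. □

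The next lemma applies to the patterns used by $\hat h_1$ and $\hat h_2$, each with its own $b$. It also applies to the full set of lags, including zero, with $b=n^{-1/5}$. For the full set and for $S_l$, read $g=1$. Put
$$A=nb/g,\qquad v(h)=\sum_{i,k}w_iw_k\gamma(i-k).$$

**LEMMA 2.** *Let $\Phi$ be even and Lipschitz and vanish outside $(-1,1)$. Uniformly for $h\in[\alpha b,\beta b]$,*
$$\sum_{i\in S}\Phi(x_i/h)=\frac{nh}g\Big\{\int\Phi+O(\rho)\Big\},\qquad \dot v(h)=-\frac{gV}{nh}\{1+O(\rho)\}.\tag{4.3}$$

PROOF. Consider a graded pattern and put $M=(A/\zeta)^2$. We have $A\sim n^{1/2}$ for $\hat h_1$ and $A\sim n^{9/26}$ for $\hat h_2$. In both cases $M\sim n^{1/3}$. Only cells with $k\le CM$ matter, and for these
$$\ell_k\asymp\zeta k^{-1/2}\ge cA/M\ge cn^{1/78}.$$
The $k$th cell has length $g\ell_k$ and contains $\ell_k$ retained lags. Replacing the sum over those lags by $g^{-1}$ times the integral over the cell causes an error $O(\ell_k^2/A)$. These errors sum to $O(\zeta^2A^{-1}\log n)=O(A\rho)$, which proves the first assertion.

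Next let
$$N(\Phi)=\sum_{i,j\in S}\Phi(x_i/h)K(x_j/h)\gamma(i-j).$$
Since $\gamma$ decays geometrically, replacing $K(x_j/h)$ by $K(x_i/h)$ costs $O(1)$. Thus
$$N(\Phi)=\sum_{i\in S}(\Phi K)(x_i/h)\Big\{\tau^2-\sum_{j\notin S}\gamma(i-j)\Big\}+O(1).$$
The relevant clusters and the gaps between them have length at least $cn^{1/78}$. Consequently,
$$\sum_{i\in I_k}\sum_{j\notin S}\gamma(i-j)=\Gamma+O(n^{-2}),\qquad \Gamma=\sum_j|j|\gamma(j),$$
and the corresponding sums of absolute values are bounded. The oscillations of $(\Phi K)(\cdot/h)$ over the clusters sum to $O(1)$.

Put $M_h=(nh/(g\zeta))^2$. Then $gr_k/(nh)=\sqrt{k/M_h}+O(1/A)$. The function $z\mapsto(\Phi K)(\sqrt z)$ has bounded variation, and $M/A\to0$. Hence
$$\sum_{k\ge1}(\Phi K)\Big(\frac{gr_k}{nh}\Big)=M_h\int|u|\Phi K+O(1).$$
It follows that
$$N(\Phi)=\tau^2\frac{nh}g\int\Phi K-2\Gamma M_h\int|u|\Phi K+O(A\rho).\tag{4.4}$$

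We have $v=N(K)/Z^2$. Also $\dot Z/Z=1+O(\rho)$, because $\int L=1$. Therefore
$$\dot v=2Z^{-2}\{N(L-K)+O(A\rho)\}.$$
Integration by parts gives
$$\int(L-K)K=-\tfrac12\int K^2,\qquad \int|u|(L-K)K=0.\tag{4.5}$$
So the term in $\Gamma$ vanishes, and the second assertion follows.

For $S_l$ and the full set, the Riemann sum errors are $O(l)$. The sum of $|\gamma(i-j)|$ over $j\notin S$ and $i\in S$ with $|i|\le nh$ is $O(1)$. Thus (4.4) holds without the term in $\Gamma$, and the same calculation applies. □

PROOF OF (3.1). In each case of Lemma 2, put $\mu_r=\sum_iw_ix_i^r$ for $r=2,4$. Since $\int u^rL=(r+1)\kappa_r$,
$$\mu_r=h^r\{\kappa_r+O(\rho)\},\qquad\dot\mu_r=h^r\{r\kappa_r+O(\rho)\}.$$
By Taylor's theorem, $-a*m=\mu_2m''/2+\mu_4m^{(4)}/24+o(h^4)$. The same expansion holds for $\dot w*m$, with $\dot\mu_r$ in place of $\mu_r$. Hence
$$-2\langle a*m,\dot w*m\rangle=Bh^4\{1+O(\rho)\}+B_*h^6+o(h^6).\tag{4.6}$$
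For the full set of lags, $d_M=\langle a*m,a*m\rangle+\bar Wv$. Thus
$$\dot d_M=Bh^4-V/(nh)+O(\rho n^{-4/5}),$$
which proves (3.1). The bound is uniform over $\mathcal M$. □

PROOF OF THEOREM 1. For any pattern,
$$E\,\mathrm{CV}_S=\langle a*m,a*m\rangle+\bar W\Big\{\gamma(0)-2\sum_iw_i\gamma(i)+v\Big\}.$$
Our patterns contain no lag with $|i|\le l$, so $\sum_i\dot w_i\gamma(i)=O(n^{-2})$. For both selectors $\rho=o(b^2)$. Writing $\xi=\dot F-E\dot F$, we obtain from (4.3) and (4.6) that
$$\dot F(h)=Bh^4-b^5V/h+B_*h^6+\xi(h)+o(b^6),\tag{4.7}$$
uniformly on $H$.

For each pattern, $\dot w$ and $\ddot w$ have $O(A)$ nonzero entries, each of size $O(1/A)$. Also $\nu(a)$, $\nu(\dot w)$ and $\nu(\ddot w)$ are $O(b^2)$. By (4.1) and Lemma 1, the pattern contributes $O(\pi_Sn^{-1/2}(b^4+A^{-1/2}))$ to the standard deviations of $\xi$ and $\dot\xi$. The resulting orders are:

- $n^{-3/4}\sim b^6$ for the pattern of $\hat h_1$;
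- $n^{-12/13}\sim b^6$ for the MCV pattern of $\hat h_2$;
- $n^{-49/52}=o(b^6)$ for the graded pattern of $\hat h_2$.

Let $h_*=C_0b$. By the Cauchy–Schwarz inequality,
$$|\xi(h)-\xi(h_*)|\le|\log(h/h_*)|^{1/2}\Big(\int_H\dot\xi^2\,d\log h\Big)^{1/2},$$
and the last factor is $O_P(b^6)$. At $h=h_*e^s$, the first two terms of (4.7) equal $Bh_*^4(e^{4s}-e^{-s})$. So $\tilde h$ is interior to $H$ with probability tending to one, and
$$\log(\tilde h/h_*)=-\frac{B_*h_*^6+\xi(h_*)}{5Bh_*^4}+o_P(b^2)=O_P(b^2).\tag{4.8}$$
Since $\bar g^{-1/5}h_*=C_0n^{-1/5}$, this and (3.1) prove the assertion about $\hat h_1$.

For $\hat h_2$ we need the limit law of $\xi(h_*)$. Only the quadratic part for the MCV pattern is not negligible. For that pattern, $w_i$ equals $(nh_*)^{-1}K(x_i/h_*)$ up to an error of $\ell^1$ norm $o(1)$. Likewise, $\dot w_i$ equals $(nh_*)^{-1}(L-K)(x_i/h_*)$ up to an error of $\ell^2$ norm $o((nb)^{-1/2})$.

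Use (4.2), Riemann sums and the continuity of $W$. Up to $o(b^6)$ in Frobenius norm, the matrix of the quadratic part is
$$Q^0_{jk}=\frac2{n^2h_*}\,W\Big(\frac{x_j+x_k}2\Big)\,\Theta\Big(\frac{x_j-x_k}{h_*}\Big)1_{\{j\ne k\}}.$$
It satisfies
$$\|Q^0\|_F^2\sim\frac{4}{n^2h_*}\int W^2\int\Theta^2.$$
A fixed shift of either index changes $Q^0$ by $o(b^6)$ in Frobenius norm. Since $\sum|\phi_i|<\infty$, dominated convergence gives
$$\xi(h_*)=\Big(\sum_i\phi_i\Big)^2e^TQ^0e+o_P(b^6).$$

We apply the following consequence of de Jong (1987). Suppose that the $e_j$ are centered, independent and identically distributed with finite fourth moment. Suppose also that symmetric matrices $Q$ with zero diagonal satisfy $\|Q\|_{\rm op}/\|Q\|_F\to0$. Then
$$e^TQe\big/\big(\sqrt2\,\|Q\|_F\,Ee_0^2\big)\Rightarrow N(0,1).$$
The absolute row sums of $Q^0$ are $O(1/n)=o(b^6)$, so the condition holds. As $\tau^2=(\sum\phi_i)^2Ee_0^2$, the variable $\xi(h_*)$ is asymptotically normal with variance $8\tau^4(n^2h_*)^{-1}\int W^2\int\Theta^2$. Substitution in (4.8) completes the proof. □

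Both lower bounds use the following identity. Let $S_h=\{i\in S:|x_i|<h\}$ and $\psi_i=\psi(|x_i|/h)$. On $S_h$ we have $\dot w_i=w_i(\psi_i-\sum_{k\in S_h}w_k\psi_k)$, and elsewhere $\dot w_i=0$. Thus, for any sequence $z$,
$$\sum_i\dot w_iz_i=\tfrac12\sum_{i,k\in S_h}w_iw_k(\psi_i-\psi_k)(z_i-z_k).\tag{4.9}$$
Under (A.5), every term on the right is nonnegative if $z_i$ is a nondecreasing function of $|i|$.

The next lemma shows that a pattern cannot cancel its own noise. Its proof adapts the sumset argument of Halász (1977).

**LEMMA 3.** *Let $f$ be supported on at most $A$ integers. Let $w$ be an even probability sequence with $w_0=0$ and $\max_iw_i\le\Lambda/A$, where $\Lambda\ge1$. Then*
$$\|f-w*f\|_2\ge\|f\|_2/(100\Lambda^2).$$

PROOF. Take $\|f\|_2=1$ and let $\Delta(i)=\|f-f_{\cdot+i}\|_2$. This function is subadditive. If $\Delta(i)\le1$, then $\sum_jf_jf_{j+i}\ge1/2$. Since $\sum_{i,j}|f_jf_{j+i}|=\|f\|_1^2\le A$, there are at most $2A$ such $i$.

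Put $k=\lceil4\Lambda\rceil$ and $\mathcal E=\{i:\Delta(i)\le1/k\}$. The $k$-fold sumset of $\mathcal E$ has at least $k(\#\mathcal E-1)+1$ elements, all with $\Delta\le1$. So $\#\mathcal E-1\le2A/k$. Because $0\in\mathcal E$ and $w_0=0$, the $w$-mass of $\mathcal E$ is at most $1/2$. Hence
$$\|f-w*f\|_2\ge\sum_jf_j(f-w*f)_j=\tfrac12\sum_iw_i\Delta(i)^2\ge\frac1{4k^2}.\qquad\square$$

PROOF OF THEOREM 2. It suffices to consider $1/4<r<3/10$. Put $\delta=n^{-r}$ and suppose the assertion is false. By (3.1), along a subsequence there are $p>0$ and numbers $b_\theta=\theta^{-2/5}b_1$, with $b_1$ depending on $n$, such that
$$P_m\big(|\log(\tilde h/b_\theta)|\le2\delta\big)\ge p\qquad\text{for }m=\theta m_0,\ \theta m_1,\quad1\le\theta\le2.\tag{4.10}$$
We may take $F=\mathrm{CV}_S$.

*Step 1. A bandwidth at which the pattern is regular.* Define the nondecreasing functions
$$A(h)=\#S_h,\qquad U(h)=\min_z\sum_{i\in S_h}(x_i^2-z)^2=\frac1{2A(h)}\sum_{i,k\in S_h}(x_i^2-x_k^2)^2.$$
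By (4.10), the interior of $H$ contains $[b_{1.8},b_{1.2}]$. Taking $\theta=1.9$ and $\theta=2$ also shows that $\tilde h$ can take a value $h'$ with $\min H<h'<b_{1.8}$.

If $S_{h'}$ were a single pair, $F$ would be constant on $[\min H,h']$, and $h'$ could not be the smallest minimizer. So $S_{h'}$ contains two pairs. It follows that $n^{-4}\le A(h)U(h)\le n^2$ for $h\ge b_{1.8}$.

Fix a small $\eta>0$. Divide $[b_{1.8},b_{1.2}]$ into $\lceil6/\eta\rceil$ intervals of equal logarithmic length. On one of them, say $[h_-,h_+]$, each of $A(h)$ and $U(h)$ grows by a factor at most $n^\eta$. Define $h_0$, $\theta$ and $I$ by
$$h_0=(h_-h_+)^{1/2}=b_\theta,\qquad I=[h_0e^{-2\delta},h_0e^{2\delta}].$$

Write $x\preceq y$ if $x\le C_\eta n^{C\eta}y$ with $C$ independent of $\eta$. Write $x\approx y$ if both $x\preceq y$ and $y\preceq x$. Let $A$, $U$ and $\mu$ be the values at $h_0$ of $A(h)$, $U(h)$ and $\mu_2(h)=\sum_iw_ix_i^2$, and put
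$$D=\frac{U^{1/2}}{Ah_0^2},\qquad J=\frac U{Ah_0^2}.$$

*Step 2. Bounds for the weights, uniformly on $I$.* The points of $S_{h_-}$ satisfy $|x_i|/h\le u_0$, where $u_0<1$ depends only on $\eta$. Hence $Z\approx A$, $\max_iw_i\preceq1/A$, and $w_i\approx1/A$ on $S_{h_-}$. Also $|\dot Z|+|\ddot Z|\preceq A$.

By (A.2), the functions $K$, $L$ and $-uL'(u)$ are Lipschitz functions of $u^2$. Thus each $f\in\{w,\dot w,\ddot w\}$ is supported on $S_h$ and satisfies
$$|f_i-f_k|\preceq|x_i^2-x_k^2|/(Ah_0^2)\qquad(i,k\in S_h).$$
Squaring and summing shows that $f$, centered at its average over $S_h$, has $\ell^2(S_h)$ norm $\preceq D$. For $f=\dot w$ and $f=\ddot w$ that average is zero. For these two sequences the Cauchy–Schwarz inequality gives
$$\|f\|_2\preceq D,\qquad\|f\|_1\preceq1,\qquad\nu(f)\preceq J,\qquad\Big|\sum_iw_if_i\Big|\preceq D^2.\tag{4.11}$$

In the other direction, (A.5) gives $|\psi_i-\psi_k|\ge c|x_i^2-x_k^2|/h^2$. It also shows that $K$ is nonincreasing on $[0,1]$, with $-K'(u)\ge c_\eta u$ on $[0,u_0]$. Apply (4.9) with $z_i=x_i^2$ and with $z_i=-w_i$, and keep only the terms with $i,k\in S_{h_-}$. Together with (4.11), this yields
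$$\dot\mu_2\approx J,\qquad-\sum_iw_i\dot w_i\approx D^2,\qquad\|\dot w\|_2\approx D.\tag{4.12}$$
The last relation uses $\dot\mu_2\le\|\dot w\|_2U(h)^{1/2}$.

Moreover, $U(h_-)\le h_0^2\sum_{i\in S_{h_-}}x_i^2$, so $J\preceq\mu$. Hence $\nu(a)\le\mu_2(h)\preceq\mu$ on $I$. By (4.1), (4.11) and Lemma 1,
$$\sup_{h\in I}\{E\ddot F(h)^2\}^{1/2}\preceq\Sigma:=\mu J+D^2+Dn^{-1/2}.\tag{4.13}$$

*Step 3. Accuracy forces a small derivative.* On the event in (4.10), $\dot F$ vanishes somewhere in $I$. On that event,
$$|\dot F(h_0)|\le\int_I|\ddot F|\,d\log h.$$
By (4.13) and Markov's inequality, $|\dot F(h_0)|\preceq\delta\Sigma$ with probability at least $p/2$.

A nonzero polynomial $R$ of degree at most two in normal variables satisfies
$$P\{|R|\le z(ER^2)^{1/2}\}\le Cz^{1/2},\qquad z>0,$$
with an absolute constant $C$ [Carbery and Wright (2001)]. Therefore, under both $\theta m_0$ and $\theta m_1$,
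$$|E\dot F(h_0)|+\operatorname{sd}\dot F(h_0)\preceq\delta\Sigma.\tag{4.14}$$

*Step 4. The variance and the two means.* From now on, everything is evaluated at $h_0$. Let $Q$ be the symmetric matrix of the part of $\dot F$ that is quadratic in $\varepsilon$. Its $k$th diagonal has at most $n$ entries, and they sum to $-2\bar W(a*\dot w)_k$. By normality, Lemma 3 and (4.12),
$$\operatorname{Var}\dot F\ge2\sigma^4\|Q\|_F^2\ge cn^{-1}\|a*\dot w\|_2^2\succeq D^2/n.$$

Let $\chi=\sum_iw_i(1-\cos x_i)$. Then $a*m_0=-\mu/2$ and $a*m_1=\chi m_1$. Under $\theta m_k$ we thus have $E\dot F=X_k-T$, where
$$X_0=\tfrac12\theta^2\bar W\mu\dot\mu_2\approx\mu J,\qquad X_1=2\theta^2\langle m_1,m_1\rangle\chi\dot\chi,$$
$$T=-2\sigma^2\bar W\sum_iw_i\dot w_i\approx D^2.$$
So (4.14) implies
$$|X_0-T|+|X_0-X_1|+Dn^{-1/2}\preceq\delta\Sigma.\tag{4.15}$$
In particular, $\Sigma\preceq\min(X_0,T)+\delta\Sigma$. For small $\eta$ the last term can be absorbed, and $\Sigma\approx\mu J\approx D^2$. Using (4.15) and $J\preceq\mu$, we obtain
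$$n^{-1/2}\preceq\delta D\preceq\delta\mu.\tag{4.16}$$

Both $1-\cos x$ and $x^2/2-(1-\cos x)$ increase with $|x|$ on $[-1,1]$. Thus (4.9) gives $0\le\dot\chi\le\dot\mu_2/2$. On the same interval $1-\cos x\le x^2/2-x^4/25$, so Jensen's inequality gives $\chi\le\mu/2-\mu^2/25$. Since $\langle m_1,m_1\rangle=1+O(1/n)$,
$$X_0-X_1\ge\theta^2\mu\dot\mu_2\,(\mu/25-C/n).$$
By (4.15), $\mu\preceq\delta$. Then (4.16) gives $n^{-1/2}\le C_\eta n^{C\eta-2r}$, which is false for small $\eta$ and large $n$. □

PROOF OF THEOREM 3. We construct two data sets whose minimizers are ordered in the same way by every scheme. The comparison of minimizers is the elementary one underlying Topkis (1978). The random perturbation is of the kind used by Bickel and Ritov (1988).

*Step 1. An ordering common to all schemes.* For integers $|r|\le nd-1$, define the symmetric convolution operator
$$(E_ry)_j=\frac{n^2}2\sum_{\pm}(y_{j\pm r+1}-2y_{j\pm r}+y_{j\pm r-1}).$$
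Summing second differences gives, for every pattern,
$$w*y-y=\sum_rP_r(h)E_ry,\qquad P_r(h)=\frac1{2n^2}\sum_iw_i(h)(|i|-|r|)_+.$$
By (4.9), each $P_r$ is nonnegative and nondecreasing in $h$. With $G_y(r,s)=\langle E_ry,E_sy\rangle$,
$$\mathrm{CV}_S(h;y)=\sum_{r,s}P_r(h)P_s(h)G_y(r,s).$$

Suppose $G_{y'}\ge G_y$ entrywise. Then $F(h;y')-F(h;y)$ is nondecreasing in $h$ for every scheme. For $h\in H$ with $h>\tilde h(y)$, it follows that
$$F(h;y')-F(\tilde h(y);y')\ge F(h;y)-F(\tilde h(y);y)\ge0.$$
Hence $\tilde h(y')\le\tilde h(y)$. For every selector in the theorem, therefore,
$$G_{y'}\ge G_y\quad\Longrightarrow\quad\hat h(y')\le\hat h(y).\tag{4.17}$$

*Step 2. A perturbation that is hard to detect.* Fix a smooth function $\omega$ with support in $(0,1)$ and $\int(\omega'')^2=1$. Put $t=\lceil n^{2/13}\rceil$ and
$$p=\sum_{k=1}^t\varsigma_kp_k,\qquad p_k(x)=c_1t^{-3}\omega(tx-k+1).$$
Here the $\varsigma_k$ are independent fair signs, independent of the errors. Define
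$$\delta=c_1^2t^{-2},\qquad\theta^2=1+\delta/2,\qquad Y'=m_0+p+\varepsilon,\qquad Y=\theta m_1+\varepsilon.$$

For independent $N(0,\sigma^2)$ errors, the chi-square divergence of the law of $Y'$ from that of $m_0+\varepsilon$ is
$$\prod_{k=1}^t\cosh\Big(\sigma^{-2}\sum_jp_k(x_j)^2\Big)-1\le\exp(Cc_1^4n^2t^{-13})-1\le\exp(Cc_1^4)-1.$$
Our spectral density is bounded below, so the error vector is distributed as such white noise plus an independent normal vector. Adding that vector cannot increase the total variation distance. Choose $c_1>0$ so small that this distance is at most $1/4$ and also
$$c_1^2\|\omega''\|_\infty\|\omega^{(4)}\|_\infty\le1/4.$$

*Step 3. Comparison of $Y'$ and $Y$.* All remainders in this step are uniform in $r$, $s$ and the signs. Put $z=x_r^2+x_s^2$.

For a smooth function $q$, $(E_rq)(x)$ is the mean of $q''(x+u)$ under a symmetric probability law on $|u|\le|x_r|+1/n$. Hence
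$$|E_rq|\le\|q''\|_\infty,\qquad|E_rq-q''|\le(x_r^2+n^{-2})\|q^{(4)}\|_\infty.$$
We have $\langle p'',p''\rangle=\delta+o(\delta)$ and $\|p''\|_\infty\|p^{(4)}\|_\infty\le1/4$. Therefore $G_p(r,s)\ge\delta-z/4-o(\delta)$. Also $E_rm_0=1$, and
$$\langle1,E_sp\rangle=n^{-1}\sum_j(E_sW)(x_j)p(x_j)=O(t^{-3})=o(\delta).$$
Thus
$$G_{m_0+p}(r,s)\ge1+\delta-z/4-o(\delta).$$
On the other hand, since $|x_r|,|x_s|<1/2$,
$$G_{\theta m_1}(r,s)=\theta^2\cos x_r\cos x_s+O(1/n)\le1+\delta/2-z/4+O(1/n).$$

In $G_{Y'}-G_Y$ the terms quadratic in $\varepsilon$ cancel. The linear terms have the form
$$\langle E_rq,E_s\varepsilon\rangle=n^{-1}\sum_j\{E_s(WE_rq)\}(x_j)\,\varepsilon_j,$$
with $q=m_0+p$ or $q=\theta m_1$. The derivatives of $q$ of orders two to four are $O(t)$. Given the signs, these terms are therefore centered normal variables with variance $O(t^2/n)$. There are $O(n^2)$ of them, so their largest absolute value is $O_P(t\sqrt{\log n/n})$. This is $o_P(\delta)$, because $t^3\sim n^{6/13}$. We conclude that
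$$\min_{r,s}\{G_{Y'}(r,s)-G_Y(r,s)\}\ge\delta/2-o_P(\delta).$$
By (4.17), $\hat h(Y')\le\hat h(Y)$ on an event that does not depend on the selector and whose probability tends to one.

*Step 4. Conclusion.* Since $\rho=o(\delta)$, (3.1) gives
$$h_M(\theta m_1)=h_M(m_0)\{1-\delta/10+o(\delta)\}.$$
Put $h^\circ=h_M(m_0)(1-\delta/20)$. Steps 2 and 3 show that, uniformly over the selectors,
$$P_{m_0}(\hat h\le h^\circ)+P_{\theta m_1}(\hat h>h^\circ)\ge\tfrac34-o(1).$$
For large $n$, one of these probabilities is at least $1/3$. Each event entails a relative error greater than $\delta/30$ under the corresponding regression function. Since $\delta\sim c_1^2n^{-4/13}$, the theorem follows. □
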